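# A short proof of the linear rate of the conditional gradient method for convex linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Teboulle showed that, under Slater's condition, the conditional gradient method solves a system of linear equations over a compact convex set at an explicit linear rate. We prove their theorem, with the same contraction factor, by two short chains of inequalities. The proof rests on the observation that the segment joining two vectors $v$ and $w$ is at least as close to the origin as the ray $\{v+tw : t\ge 0\}$. The exact step size is never computed, no step has to be checked against the bound $1$, and there are no cases.

**Key words:** Convex linear systems, conditional gradient, von Neumann algorithm, Slater's condition, linear convergence

**AMS Classification numbers:** 90C25, 90C20, 65K05

## 1 Introduction

Let $S\subset\mathbb R^n$ be compact and convex, let $M$ be an $m\times n$ matrix of rank $m$, and let $g\in\mathbb R^m$. A solution of the system

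$$(I)\qquad Mx=g,\quad x\in S$$

can be sought by applying the conditional gradient method (CGM) of Frank and Wolfe [6] to

$$(OP)\qquad \min\{\tfrac12\|Mx-g\|^2 : x\in S\}.$$

Beck and Teboulle [2, Proposition 3.2], building on Epelman and Freund [4], proved that if (I) has a solution interior to $S$, then every iteration multiplies the norm of the residual by at most $(1-R^2/D^2)^{1/2}$. Here $R$ is an explicit measure of how deep the solution lies in $S$, and $D$ is an explicit bound on the residuals. The purpose of this note is to simplify the proof.

An iteration replaces the current residual $v$ by the shortest vector of a segment $[v,w]$. Three ways of estimating this vector appear in the literature. The proof in [2] computes the optimal step size and shows that it is not truncated at $1$. It then substitutes this step to express the new squared norm as a quotient, and bounds the numerator and the denominator separately. Kalantari [9], and after him Filippozzi, Gonçalves and Santos [5], treat polytopes by plane geometry. They identify the reduction factor with the sine of an angle of the triangle $0,v,w$ and compare that angle with another one; the identification again depends on the foot of an altitude lying in the segment. Finally, the usual argument for interior optima, due to Guélat and Marcotte [8], expands the objective in the direction $w-v$; see [7, Section 4], [3, Section 2.2.2] and, recently, [12, Corollary 9]. It must also keep the step below $1$. Moreover, it gives a rate in terms of the diameter of $M(S)$, which can equal $2D$, so it does not yield the factor of [2] as it stands.

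In Section 3 we pass from the segment to a ray before estimating anything. For every $t\ge0$, the vector $v+tw$ is a point of $[v,w]$ multiplied by $1+t\ge1$. Hence the line search does at least as well as $v+tw$. This removes the upper bound on the step, and it replaces the direction $w-v$ by $w$, whose norm is at most $D$. Expanding one square then gives exactly the factor of [2].

The other ingredients are not new. Inequality (4) below is [2, Proposition 3.1]. It is derived there from a least-norm problem, whereas we minimize a linear function over a ball, as in [8] and [3, Proposition 2.16]. The expansion of $\|v+tw\|^2$ is the classical calculation for the perceptron [11] and for matching pursuit [10]. Rescaling is also a known link between additive and averaged updates: Bach, Lacoste-Julien and Obozinski [1] use it to identify herding with CGM under the step sizes $1/(k+1)$. Our contribution is to use the rescaling as an inequality for the exact line search, which we have not seen in earlier proofs of this theorem.

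Two points in the printed statement of [2] need attention. The ball containing $S$ must be centered at the origin, as it is in the proof given there. Also, the exponential restatement of the rate has lost a square: $e^{-kq/2}$ should read $e^{-kq^2/2}$. The appendix shows that the statement is false without these two amendments.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. We write $d(x,\partial S)$ for the distance from $x$ to the boundary of $S$.

## 2 The method and preliminary facts

Write $v_k=g-Mx^k$ for the residual at the iterate $x^k$. The gradient of the objective of (OP) at $x^k$ is $-M^Tv_k$, so the method reads as follows.

**CGM for (OP).** Choose $x^0\in S$. For $k=1,2,\ldots$:

1. Choose $p^{k-1}$ minimizing $\langle v_{k-1},g-Mp\rangle$ over $p\in S$.
2. Choose $x^k$ minimizing $\|g-Mx\|$ over the segment $[x^{k-1},p^{k-1}]$.

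Ties are broken arbitrarily. If a residual vanishes, the method stops and we regard the sequence as constant from then on.

With $w_{k-1}=g-Mp^{k-1}$, the two steps say that

$$\langle v_{k-1},w_{k-1}\rangle=\min_{p\in S}\langle v_{k-1},g-Mp\rangle, \tag{1}$$

$$\|v_k\|=\min\{\|z\| : z\in[v_{k-1},w_{k-1}]\}. \tag{2}$$

Put $\sigma=\|(MM^T)^{-1}\|^{-1/2}$. Since $\sigma^2$ is the least eigenvalue of $MM^T$,

$$\|M^Tv\|\ge\sigma\|v\|\qquad\text{for all } v\in\mathbb R^m. \tag{3}$$

## 3 The linear rate of convergence

**Proposition 3.1** (Beck and Teboulle) *Let $\hat x\in\operatorname{int}(S)$ satisfy $M\hat x=g$, let $S\subset B(0,\rho_S)$, and set*

$$R=\frac{d(\hat x,\partial S)}{\sqrt{\|(MM^T)^{-1}\|}},\qquad D=\|g\|+\rho_S\|M\|,\qquad q=\frac RD .$$

*Then, for every $k\ge1$,*

$$\|v_k\|\le(1-q^2)^{1/2}\,\|v_{k-1}\|,\qquad\text{and hence}\qquad \|v_k\|\le e^{-kq^2/2}\,\|v_0\|.$$

*Proof.* Write $v=v_{k-1}$, $w=w_{k-1}$ and $s=d(\hat x,\partial S)$, so that $R=s\sigma$ and $\|w\|\le D$. Since $g=M\hat x$ and $B(\hat x,s)\subset S$,

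$$\langle v,w\rangle\overset{(1)}{=}\min_{p\in S}\langle M^Tv,\hat x-p\rangle\le-s\|M^Tv\|\overset{(3)}{\le}-R\|v\|. \tag{4}$$

For every $t\ge0$, the point $(v+tw)/(1+t)$ lies in $[v,w]$. Therefore

$$\|v_k\|^2\overset{(2)}{\le}\Big\|\frac{v+tw}{1+t}\Big\|^2\le\|v+tw\|^2\overset{(4)}{\le}\|v\|^2-2tR\|v\|+t^2D^2. \tag{5}$$

At $t=R\|v\|/D^2$ the right side equals $(1-q^2)\|v\|^2$. The second bound follows by iteration, since $1-q^2\le e^{-q^2}$. □

In particular, for $0<\varepsilon<\|v_0\|$, the method finds $x\in S$ with $\|Mx-g\|\le\varepsilon$ within $\lceil 2q^{-2}\ln(\|v_0\|/\varepsilon)\rceil$ iterations.

**Remark 3.1** The variants discussed in [2] require changes only in (4).

(a) Suppose that $S$ has affine hull $\{x:Ax=b\}$ and that $\tilde M=\binom{M}{A}$ has independent rows. Let $\hat x$ be a solution of (I) at distance $s>0$ from the relative boundary of $S$, and let $P$ be the orthogonal projector onto $\ker A$. Minimizing over the part of $B(\hat x,s)$ in the affine hull gives $\langle v,w\rangle\le-s\|PM^Tv\|$. Now $PM^Tv=M^Tv+A^Ty=\tilde M^T\binom{v}{y}$ for some $y$. Applying (3) to $\tilde M$, we obtain (4), and with it the proposition, for

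$$R=s\,\|(\tilde M\tilde M^T)^{-1}\|^{-1/2}.$$

This is the constant of [2, Remark 3.1].

(b) Suppose that $M(S)$ contains $B(g,r)$ with $r>0$. Then (1) gives $\langle v,w\rangle\le-r\|v\|$ directly, so the proposition holds with $R=r$. The largest such $r$ is the quantity $r(M,g)$ of Epelman and Freund [4].

Proposition 3.1 concerns the residuals. The iterates inherit the same rate.

**Corollary 3.1** *Under the assumptions of Proposition 3.1, $x^k$ converges to a solution $x^*$ of (I). With $\theta=(1-q^2)^{1/2}<1$,*

$$\|x^k-x^*\|\le\frac{4\rho_S\|v_0\|}{R(1-\theta)}\,\theta^k\qquad\text{for all } k\ge1.$$

*Proof.* Keep the notation above, suppose $v\ne0$, and write $x^k-x^{k-1}=\lambda(p^{k-1}-x^{k-1})$ with $\lambda\in[0,1]$. Then $v-v_k=\lambda(v-w)$. By (4) and $\|v_k\|\le\|v\|$,

$$\lambda R\|v\|\le\lambda\langle v,v-w\rangle=\langle v,v-v_k\rangle\le2\|v\|^2.$$

Since $\|p^{k-1}-x^{k-1}\|\le2\rho_S$, it follows that

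$$\|x^k-x^{k-1}\|\le\frac{4\rho_S}{R}\|v_{k-1}\|\le\frac{4\rho_S\|v_0\|}{R}\,\theta^{k-1}.$$

This also holds once the method has stopped. Summing the geometric series gives convergence and the stated bound. The limit solves (I) because $S$ is closed and $v_k\to0$. □

## A Appendix

The following example justifies the two amendments mentioned in the introduction. It plays no part in the proofs above.

Let $M$ be the $2\times2$ identity matrix, let $g=\hat x=0$, and let

$$S=[-3,3]\times[-\beta,\,8-\beta],\qquad \beta\in\{4,5\}.$$

For both values of $\beta$ we have $R=3$. Start from $x^0=(\tau,\tau^2)$ with $0<\tau\le1$. Step 1 has the unique solution $p^0=(-3,-\beta)$. The norm of $x^1$ is at least the distance from the origin to the line through $x^0$ and $p^0$, so

$$\frac{\|v_1\|}{\|v_0\|}\ge\frac{|\det(x^0,p^0)|}{\|x^0\|\,\|x^0-p^0\|}=\frac{\beta-3\tau}{\sqrt{1+\tau^2}\,\|x^0-p^0\|}\longrightarrow\frac{\beta}{\sqrt{9+\beta^2}}\qquad(\tau\to0). \tag{6}$$

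(i) For $\beta=4$ we may take $\rho_S=5$, so that $q=3/5$. The limit in (6) is $4/5=(1-q^2)^{1/2}$, and the one-step factor of Proposition 3.1 cannot be lowered for these data. Since $e^{-q/2}<3/4<4/5$, the printed bound $\|v_k\|\le e^{-kq/2}\|v_0\|$ fails at $k=1$ for small $\tau$. The iteration count deduced from it in [2] also fails, since it promises $\|v_1\|\le\frac34\|v_0\|$.

(ii) For $\beta=5$ the set $S$ lies in the ball of radius $5$ centered at $(0,-1)$. If this radius were allowed as $\rho_S$, the claimed factor would again be $4/5$. But the limit in (6) is $5/\sqrt{34}>4/5$.

## References

[1] Bach F, Lacoste-Julien S, Obozinski G (2012) On the equivalence between herding and conditional gradient algorithms. Proceedings of ICML 2012. arXiv:1203.4523

[2] Beck A, Teboulle M (2004) A conditional gradient method with linear rate of convergence for solving convex linear systems. Math. Meth. Oper. Res. 59:235–247

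[3] Braun G, Carderera A, Combettes CW, Hassani H, Karbasi A, Mokhtari A, Pokutta S (2022) Conditional Gradient Methods. arXiv:2211.14103

[4] Epelman M, Freund RM (2000) Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. Math. Program. 88:451–485

[5] Filippozzi R, Gonçalves DS, Santos L-R (2021) First-order methods for the convex hull membership problem. arXiv:2111.07720

[6] Frank M, Wolfe P (1956) An algorithm for quadratic programming. Naval Research Logistics Quarterly 3:95–110

[7] Garber D, Hazan E (2015) Faster rates for the Frank-Wolfe method over strongly-convex sets. Proceedings of ICML 2015. arXiv:1406.1305

[8] Guélat J, Marcotte P (1986) Some comments on Wolfe's 'away step'. Math. Program. 35:110–119

[9] Kalantari B (2012) A characterization theorem and an algorithm for a convex hull problem. arXiv:1204.1873

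[10] Mallat SG, Zhang Z (1993) Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process. 41:3397–3415

[11] Novikoff ABJ (1962) On convergence proofs on perceptrons. Proceedings of the Symposium on the Mathematical Theory of Automata 12:615–622

[12] Richtárik P, Tovmasyan Z (2026) Frank-Wolfe is approximate broximal gradient descent. arXiv:2611.02942
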